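# POOLED WEIGHT DECAY CERTIFIES THE REMOVAL OF OVERLAPPING GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep gating prunes a network by writing its weights as products of $D$ factors and decaying the factors. A recent theorem shows that, for disjoint groups, the curvature at a deleted group reproduces the group-lasso optimality test when $D=2$ and ignores the data when $D\ge3$. We extend this dichotomy to every family of overlapping groups. The parametrization is unchanged, and the weight decay is *pooled* over each group. The resulting objective has a locally Lipschitz gradient but in general no Hessian at a deletion, so strict-saddle theory does not apply. We replace the least eigenvalues of the Hessian blocks by a nonlinear *removal spectrum*. At depth two, for almost every initialization, a limit of gradient descent satisfies the full KKT conditions of the overlapping group lasso, and the spectrum gives the exact rate at which each deleted cell vanishes. With element-wise factors, the certificate also holds for nonsmooth risks, stochastic gradients and momentum, from every initialization off finitely many explicit hyperplanes. With a shared gate it can fail on an open set of initializations, even for one group and a convex nonsmooth risk.

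## 1 INTRODUCTION

The structures one wants to delete from a network often share weights. An entry of a convolution kernel belongs to an input channel, an output channel and a layer (Wen et al., 2016). The usual penalty for this situation is a sum of Euclidean norms over overlapping groups (Jenatton et al., 2011), of which the sparse group lasso (Simon et al., 2013) is a simple case.

For disjoint groups, *deep gating* (Kolb et al., 2025) replaces such a penalty by weight decay on $D$ factors. Anonymous (2027, Theorem 1 and Corollary 1) determined when its deletions can be trusted. At $D=2$, a deleted group that violates its KKT condition gives the Hessian a negative eigenvalue, so gradient descent almost never converges there. At $D\ge3$, the group's Hessian block is positive definite for all data. The depth-two certificate needs disjoint groups, a $C^2$ risk and exact gradients without momentum.

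Overlap creates two difficulties. If every group receives its own gate, a weight in two groups has three factors, and its gradient disappears from the Hessian at the origin. The optimality test also becomes a joint one: several deletions can each be justified alone while restoring them together lowers the objective.

We address both by moving the group structure into the decay. Each cell of weights keeps its own $D$ factors, and decays at a rate set by its share of each group that contains it.

**Our contributions.** *First*, we classify removed cells to second order for arbitrary overlaps and every depth (Theorem 1). *Second*, we prove the depth-two certificate for gradient descent, with the exact decay rate of every removed cell (Theorem 2). These two results contain the disjoint ones, under the same step-size condition. *Third*, we show that shared gates can lose the certificate on nonsmooth risks (Proposition 1), whereas pooled element-wise factors keep it, even with sampling noise and momentum (Theorem 3).

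## 2 Related Work

**Smooth reparametrizations** of sparsity penalties were developed by Hoff (2017), Ziyin & Wang (2023) and Kolb et al. (2025; 2026). Poon & Peyré (2021) proved a strict-saddle property for two factors, and Levin et al. (2025) study in general when second-order points of a parametrization are stationary for the original problem. Ouyang (2025) obtains such a statement, through second subderivatives, for polyhedral functions of squared variables. Theorem 1(i) is a non-polyhedral relative of that result.

**Overlapping groups** are treated by Poon & Peyré (2023) through variable projection. Their reduced objective is differentiable, but each gradient requires solving an inner convex problem. The latent group lasso (Jacob et al., 2009) becomes disjoint after duplicating variables, but it is a different penalty.

**Saddle avoidance** (Lee et al., 2019) now covers proximal methods (Davis & Drusvyatskiy, 2022), vanishing steps (Muşat & Boumal, 2026) and noise that does not excite the unstable directions (Qiu et al., 2026). To our knowledge these results all start from negative curvature of a Hessian, possibly along an active manifold.

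*Our position.* We know of no earlier certificate for gradient training of gated weights with overlapping groups. Several of our tools are classical. Nonexpansiveness and growth rates of order-preserving maps come from nonlinear Perron–Frobenius theory (Crandall & Tartar, 1980; Gaubert & Gunawardena, 2004). Our spectrum is built by a peeling procedure like that of Fujishige (1980). The alignment step combines a Poincaré-type argument (Máté & Nevai, 1990) with the invariant cones of stable-manifold theory. Averaging logarithms, as in Theorem 3, is familiar from replicator dynamics (Hofbauer & Sigmund, 1998) and mirror descent.

## 3 Pooled Decay and the Geometry of Overlapping Removals

### 3.1 Setup: pooling the weight decay

Split the weights $w\in\mathbb R^p$ into disjoint *cells* $w_1,\dots,w_n$. Let $\mathcal G$ be any family of nonempty *groups* $G\subseteq[n]$ that covers $[n]$, with strengths $\lambda_G>0$. Cells may be single coordinates, so every overlap pattern can be written this way. Unmarked norms are Euclidean. For a risk $L$ and a depth $D\ge2$, the target is

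$$\min_w\ L(w)+\Omega_D(w),\qquad \Omega_D(w)=\sum_{G\in\mathcal G}\lambda_G\|w_G\|^{2/D}.\tag{1}$$

The overlapping group lasso is $\Omega:=\Omega_2$.

Cell $j$ has factors $\omega_j=(c_{j,1},\dots,c_{j,D-1},v_j)$, with scalar gates $c_{j,d}$. Its weight is $K_j(\omega_j)=(\prod_d c_{j,d})v_j$ and its *energy* is $e_j=\|\omega_j\|^2/D$. We train

$$F(\omega)=L(K(\omega))+h(\omega),\qquad h(\omega)=\sum_{G\in\mathcal G}\lambda_G\|e_G\|_D.\tag{2}$$

When every group is a single cell, (2) is exactly deep gating with ordinary weight decay. Call $\omega$ *balanced* if $c_{j,d}^2=\|v_j\|^2$ for all $j,d$.

**Lemma 1** (Pooled decay)**.**

*(a) $h\ge\Omega_D\circ K$, with equality exactly at balanced points. Hence (1) and (2) have the same infimum and corresponding global minimizers.*

*(b) $\nabla h$ is globally Lipschitz, and*

$$\nabla_jh=\tfrac2D\,s_j\,\omega_j,\qquad s_j=\sum_{G\ni j,\ e_G\ne0}\lambda_G\Big(\frac{e_j}{\|e_G\|_D}\Big)^{D-1}.$$

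*(c) If $L$ is $C^1$, every stationary point of $F$ is balanced.*

Pooling is thus weight decay with a state-dependent coefficient per cell, computed in $O(p+\sum_G|G|)$ operations at fixed depth. At $D=2$, with $g=\nabla L(K(\omega))$,

$$\nabla_jF=\big(s_jI+A(g_j)\big)\omega_j,\qquad A(g_j)=\begin{pmatrix}0&g_j^\top\\ g_j&0\end{pmatrix}.\tag{3}$$

The eigenvalues of $A(g_j)$ are $\pm\|g_j\|$ and, for a non-scalar cell, $0$.

At a stationary point $\bar\omega$ we write $\bar w=K(\bar\omega)$, $\bar g=\nabla L(\bar w)$ and $\gamma_j=\|\bar g_j\|$. The removed cells are $Z=\{j:\bar\omega_j=0\}$ and the survivors are $S=[n]\setminus Z$.

### 3.2 The depth dichotomy: testing all deletions at once

For $Y\subseteq[n]$ put $N_Y(x)=\sum_{G\subseteq Y}\lambda_G\|x_G\|$.

**Definition 1** (Removal spectrum)**.** Start from $Z_1=Z$. While $Z_k\neq\emptyset$, let

$$\mu_k=\min\Big\{N_{Z_k}(x)-\langle\gamma,x\rangle:\ x\ge0,\ \operatorname{supp}x\subseteq Z_k,\ \textstyle\sum_jx_j=1\Big\}.\tag{4}$$

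Choose a minimizer $x^k$, with support $J_k$. Set $\kappa_j=\mu_k$ for $j\in J_k$, and $Z_{k+1}=Z_k\setminus J_k$. The *removal spectrum* is $(\kappa_j)_{j\in Z}$.

Appendix A.3 shows that $\mu_1\le\mu_2\le\cdots$ and that the spectrum does not depend on the chosen minimizers. For one-cell groups it is $\kappa_j=\lambda_{\{j\}}-\gamma_j$, the least eigenvalue of the Hessian block of cell $j$.

**Theorem 1** (Second-order classification with overlaps)**.** *Let $L$ be $C^1$ and let $\bar\omega$ be stationary for $F$. As $\xi\to0$,*

$$F(\bar\omega+\xi)=F(\bar\omega_S+\xi_S,0)+Q(\xi_Z)+o(\|\xi_Z\|^2),$$

*where*

$$Q(\xi_Z)=\sum_{G\subseteq Z}\lambda_G\|e_G(\xi)\|_D+\begin{cases}\frac12\sum_{j\in Z}\langle\xi_j,A(\bar g_j)\xi_j\rangle,&D=2,\\ 0,&D\ge3.\end{cases}$$

*(i) At $D=2$, the KKT condition $0\in\nabla L(\bar w)+\partial\Omega(\bar w)$ holds if and only if $Q\ge0$. If $Z\ne\emptyset$, then $\min_{\|\xi_Z\|=1}2Q(\xi_Z)=\mu_1$.*

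*(ii) At $D\ge3$, $Q$ does not depend on the data. The point $\bar\omega$ is a strict local minimizer, with quadratic growth, jointly in the factors of all removed groups $G\subseteq Z$.*

For one-cell groups, $Q$ is the quadratic form of the Hessian blocks in Anonymous (2027, Theorem 1). In general it is homogeneous of degree two but not quadratic. Checking the certificate $\mu_1\ge0$ takes one risk gradient and the convex program (4), which needs no further access to the data. All proofs are in Appendix A.

**Example 1** (Sparse group lasso)**.** Give each of $n\ge2$ cells strength $\alpha$, and add the group $[n]$ with strength $\lambda$. At the origin, $\mu_1$ solves $\|(\gamma+\mu_1-\alpha)_+\|=\lambda$, the minimizer $x^1$ is proportional to that positive part, and

$$\kappa_j=\max\{\mu_1,\ \alpha-\gamma_j\}.$$

The certificate is the known test $\|(\gamma-\alpha)_+\|\le\lambda$ (Simon et al., 2013). Perturbing one cell at a time would detect only violations of the weaker conditions $\gamma_j\le\alpha+\lambda$.

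### 3.3 Gradient descent: a certificate without a Hessian

A direction of quadratic descent does not by itself repel gradient descent. The function $a\mapsto a|a|$ has one at $0$, and has a Lipschitz gradient, yet small-step gradient descent converges to $0$ from every $a>0$. Pooled decay excludes this behavior.

**Theorem 2** (Certified pruning and exact removal rates)**.** *Let $D=2$ and let $L$ be $C^2$. Suppose $\nabla F$ is $\Lambda$-Lipschitz on an open set $U$, and let $0<\eta<1/\Lambda$. For almost every $\omega^0\in U$, if the iterates $\omega^{t+1}=\omega^t-\eta\nabla F(\omega^t)$ stay in $U$ and converge to $\bar\omega\in U$, then*

$$0\in\nabla L(\bar w)+\partial\Omega(\bar w),\qquad\text{and}\qquad \lim_{t\to\infty}\|\omega_j^t\|^{1/t}=1-\eta\kappa_j\quad\text{for all }j\in Z.$$

No convexity, strict complementarity or isolation of stationary points is assumed. The proof first shows that each vanishing cell aligns with the direction favored by the data. The magnitudes of the aligned cells then cooperate, since enlarging one cell lowers the decay of the others in its groups. Their dynamics is asymptotically order-preserving, and comparison with explicit approximate orbits determines all the rates.

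**Corollary 1** (No convergence hypothesis)**.** *Let $D=2$, and let $L$ be $C^2$, bounded below and definable in an o-minimal structure. Suppose $\{F\le c\}$ lies in the open ball $B(0,R)$, let $\Lambda$ be a Lipschitz constant of $\nabla F$ on $B(0,3R)$, and let $0<\eta<1/\Lambda$. From almost every point of $\{F\le c\}$, the weights $K(\omega^t)$ converge to a KKT point of $L+\Omega$. If $L$ is convex, that point is a global minimizer.*

### 3.4 Nonsmooth risks, noise and momentum

For nonsmooth risks the shared gate itself becomes an obstacle, even without overlap.

**Proposition 1** (A shared gate can delete wrongly)**.** *Take $D=2$, one cell $w=cv\in\mathbb R^2$, one group of strength $\lambda\in(0,1)$, and $L(w)=|w^{(1)}-1|+|w^{(2)}|$. Let the positive steps satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2\le1/100$. From a nonempty open set of initializations, descent along (3) with any subgradients $g\in\partial L(w)$ converges to $0$. Every element of $\partial L(0)$ has norm at least $1>\lambda$, so the limit is not a KKT point.*

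Pooling removes the need to share gates, because scalar cells express any group structure with $2p$ parameters. Given gradient estimates $\hat g^t$ and $\beta\in[0,1)$, consider

$$m_j^{t+1}=\beta m_j^t+\big(s_j^tI+A(\hat g_j^t)\big)\omega_j^t,\qquad \omega^{t+1}=\omega^t-\eta_tm^{t+1},\qquad m^0=0.\tag{5}$$

Assume that the conditional mean of $\hat g^t$ given the past lies in $\mathcal D(K(\omega^t))$, where $\mathcal D$ is upper semicontinuous with compact convex values. Examples are the gradient of a $C^1$ risk, the Clarke subdifferential of a locally Lipschitz risk, and the convexified conservative field describing backpropagation through ReLUs (Bolte & Pauwels, 2021).

**Theorem 3** (Certificate for stochastic nonsmooth training)**.** *Let $D=2$, let all cells be scalar, and let $\mathcal G$ be arbitrary. Suppose $\|\hat g^t\|_\infty\le B$ whenever $\omega^t$ lies in an open set $U$, and put $B_1=B+\max_j\sum_{G\ni j}\lambda_G$. Let*

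$$\eta_t\downarrow0,\qquad\sum_t\eta_t=\infty,\qquad\eta_0\le\frac{(1-\beta)^2}{4B_1}.$$

*Start from any point with $c_j^0\ne\pm v_j^0$ for all $j$. Almost surely on the event that (5) stays in $U$ and converges, its limit satisfies $0\in\mathcal D(\bar w)+\partial\Omega(\bar w)$.*

One element of $\mathcal D(\bar w)$ certifies all groups together. The start must be unbalanced in each cell, since the lines $c_j=\pm v_j$ are invariant. At a kink of the risk the conclusion is stationarity with respect to $\mathcal D$, which is weaker than local minimality.

## 4 Conclusion

The depth dichotomy does not require disjoint groups. With pooled decay, the second-order model at depth two is the joint optimality test of the overlapping group lasso, gradient descent enforces that test, and the removal spectrum gives the speed of each deletion. Theorem 3 remains conditional on convergence, and we have not evaluated pooling experimentally. Fused and spectral penalties, whose groups are not sets of coordinates, are not covered.

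## A Full Proofs

### A.1 Proof of Lemma 1

(a) By AM–GM, $e_j\ge\|w_j\|^{2/D}$, with equality exactly when cell $j$ is balanced. Hence $\|e_G\|_D\ge\|w_G\|^{2/D}$. The groups cover $[n]$, so equality for all groups is equivalent to balance. Every $w$ has a balanced factorization.

(b) The function $\|e_G\|_D$ is homogeneous of degree two in $\omega_G$ and smooth away from $\omega_G=0$. Its Hessian is therefore bounded there, and its gradient, which is zero at $\omega_G=0$, is Lipschitz. The formula is the chain rule.

(c) Both $c_{j,d}\,\partial_{c_{j,d}}(L\circ K)$ and $\langle v_j,\nabla_{v_j}(L\circ K)\rangle$ equal $\langle g_j,w_j\rangle$. Stationarity thus gives $s_jc_{j,d}^2=s_j\|v_j\|^2$, and $s_j>0$ whenever $\omega_j\ne0$. ∎

### A.2 Proof of Theorem 1

**Expansion.** Move the removed factors from $0$ to $\xi_Z$, keeping the others at $\bar\omega_S+\xi_S$. The risk changes by

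$$\sum_{j\in Z}\langle\bar g_j,K_j(\xi_j)\rangle+o(\|\xi_Z\|^D).$$

At $D=2$ the sum is the data term of $Q$, and at $D\ge3$ it is $o(\|\xi_Z\|^2)$. The penalty of a group meeting $S$ changes by $O(\|\xi_Z\|^{2D})$, because its energy vector stays away from zero. A group inside $Z$ contributes exactly its term in $Q$.

This proves the expansion. It also proves (ii), since for $D\ge3$ the homogeneous function $Q$ is positive on nonzero vectors supported on the removed groups.

**Least curvature.** Let $D=2$ and $x_j=\|\xi_j\|^2$ for $j\in Z$. Then $2Q(\xi_Z)\ge N_Z(x)-\langle\gamma,x\rangle$, with equality when $A(\bar g_j)\xi_j=-\gamma_j\xi_j$ for all $j$. The minimum over the unit sphere is therefore $\mu_1$.

**KKT condition.** Balance gives $\bar c_j^2=\bar e_j=\|\bar w_j\|$. For $j\in S$, the stationarity equation $\bar c_j\bar g_j+s_j\bar v_j=0$ becomes

$$\bar g_j+\sum_{G\ni j}\lambda_G\frac{\bar w_j}{\|\bar w_G\|}=0.$$

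The directional derivative of the convex function $\langle\bar g,\cdot\rangle+\Omega$ at $\bar w$ along $d$ thus reduces to

$$\sum_{j\in Z}\langle\bar g_j,d_j\rangle+\sum_{G\subseteq Z}\lambda_G\|d_G\|.$$

The KKT condition says that this is nonnegative for all $d$. That is automatic if $Z=\emptyset$. Otherwise its minimum over $\sum_{j\in Z}\|d_j\|=1$ is $\mu_1$. ∎

### A.3 The removal spectrum as a vector of growth rates

From now on $D=2$. Where no cell vanishes, regard $s_j$ as a function of the log-norms $y_i=\log\|\omega_i\|$. The ratios $b_{Gj}=e_j/\|e_G\|$ satisfy

$$\partial b_{Gj}/\partial y_i=2b_{Gj}(\delta_{ij}-b_{Gi}^2)\qquad(i,j\in G).$$

So $s_j=\sum_{G\ni j}\lambda_Gb_{Gj}$ is bounded and globally Lipschitz in $y$, and

$$\partial_is_j\le0\quad(i\ne j),\qquad\sum_i\partial_is_j=0.\tag{6}$$

Define

$$\sigma_j=s_j+\partial_js_j=\sum_{G\ni j}\lambda_G\big(3b_{Gj}-2b_{Gj}^3\big)\ \ge\ s_j.$$

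Let $s_j^Z$ and $\sigma_j^Z\le\sigma_j$ be the same sums restricted to $G\subseteq Z$. They depend only on ratios of energies in $Z$, and $s^Z_j$ also satisfies (6).

**Lemma 2** (Growth rates)**.** *The levels $\mu_k$ are nondecreasing. Suppose $\eta\sup\sigma_j^Z<1$ for all $j\in Z$, and define $T:\mathbb R^Z\to\mathbb R^Z$ by*

$$T_j(y)=y_j+\log\big(1+\eta\gamma_j-\eta s_j^Z(y)\big).$$

*Every sequence with $y^{t+1}-T(y^t)\to0$ satisfies $y_j^t/t\to\log(1-\eta\kappa_j)$.*

The map $T$ involves none of the choices in Definition 1. Applying the lemma to an exact orbit with small $\eta$ shows that the spectrum is well defined.

*Proof.* **Ordering.** Test (4) with $(x^k+\varepsilon x^{k+1})/(1+\varepsilon)$. The two supports are disjoint, so adding $\varepsilon x^{k+1}$ changes the norm of a group meeting $J_k$ by $O(\varepsilon^2)$. Every other group in $Z_k$ lies in $Z_{k+1}$. Hence

$$(1+\varepsilon)\mu_k\le\mu_k+\varepsilon\mu_{k+1}+O(\varepsilon^2),$$

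and so $\mu_k\le\mu_{k+1}$.

**Approximate eigenvectors.** At $x^k$, the partial derivatives of the objective of (4) in the coordinates of $J_k$ exist, and by optimality they are equal. Multiplying them by $x_j^k$ and summing identifies their common value as $\mu_k$. Thus

$$\sum_{j\in G\subseteq Z_k}\lambda_G\frac{x_j^k}{\|x_G^k\|}=\gamma_j+\mu_k\qquad(j\in J_k).$$

Now take energies $e=\sum_k\alpha_kx^k$ with positive coefficients satisfying $\alpha_{k+1}\le\varepsilon\alpha_k$, where $\varepsilon\le1$. Let $j\in J_k$ and $j\in G\subseteq Z$. If $G$ meets an earlier $J_l$, then $b_{Gj}=O(\varepsilon)$. Otherwise $G\subseteq Z_k$ and $b_{Gj}=x_j^k/\|x_G^k\|+O(\varepsilon)$. Therefore, uniformly in the $\alpha_k$,

$$s_j^Z=\gamma_j+\kappa_j+O(\varepsilon).\tag{7}$$

The argument of the logarithm in $T_j$ is bounded below by a positive constant, so (7) also gives $1-\eta\kappa_j>0$.

**Comparison.** By (6), the Jacobian of $T$ has row sums one and nonnegative off-diagonal entries. Its diagonal entries are

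$$\frac{1+\eta\gamma_j-\eta\sigma_j^Z}{1+\eta\gamma_j-\eta s_j^Z}>0.$$

So $T$ is nonexpansive in $\|\cdot\|_\infty$. Define

$$\hat y_j^t=\tfrac12\log(\varepsilon^kx_j^k)+t\log(1-\eta\mu_k)\qquad(j\in J_k).$$

Its energies have $\alpha_k=\frac12\varepsilon^k(1-\eta\mu_k)^{2t}$. Because the $\mu_k$ are nondecreasing, (7) applies at every $t\ge0$, and $\|\hat y^{t+1}-T(\hat y^t)\|_\infty\le C\varepsilon$. Consequently

$$\|y^{t+1}-\hat y^{t+1}\|_\infty\le\|y^t-\hat y^t\|_\infty+C\varepsilon+o(1).$$

Sum over time, divide by $t$, and let $t\to\infty$ and then $\varepsilon\to0$. ∎

### A.4 Alignment of the vanishing cells

Assume the hypotheses of Theorem 2. By (3), one step is

$$\omega_j'=M(s_j,g_j)\,\omega_j,\qquad M(s,g)=(1-\eta s)I-\eta A(g).$$

**Lemma 3** (Step-size margin)**.** *Let $\bar\omega\in U$ be stationary. There is $a>0$ such that $\eta(\sigma_j+\gamma_j)\le1-2a$ for all $j\in Z$, whenever the cell norms are positive and close enough to those of $\bar\omega$. In particular $\eta\sup\sigma_j^Z<1$.*

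*Proof.* The quantity $\sigma_j$ depends only on the cell norms. Realize the given norms by a point $\omega$ near $\bar\omega$ at which $u=\omega_j/\|\omega_j\|$ satisfies $A(\bar g_j)u=\gamma_ju$. No cell of $\omega$ vanishes, so $F$ is $C^2$ near $\omega$. Its second derivative along $u$ in cell $j$ is

$$\sigma_j+\langle u,A(g_j)u\rangle+O(\|\omega_j\|^2)=\sigma_j+\gamma_j+o(1).$$

This is at most $\Lambda<1/\eta$, which gives the first claim. The second follows because $\sigma_j^Z\le\sigma_j$ is unchanged when all cells of $Z$ are scaled down together. ∎

It follows that near $\bar\omega$ we have $\eta(\sigma_j+\|g_j\|)\le1-a$, and the eigenvalues of $M(s_j,g_j)$ lie in $[a,2]$, for every $j\in Z$.

**Lemma 4** (Alignment)**.** *For almost every $\omega^0$ whose orbit stays in $U$ and converges to some $\bar\omega\in U$, no cell vanishes at a finite time, and*

$$\big(A(\bar g_j)+\gamma_jI\big)\frac{\omega_j^t}{\|\omega_j^t\|}\to0\qquad\text{for every }j\in Z.$$

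*Proof.* The map $\Phi=\mathrm{id}-\eta\nabla F$ is bi-Lipschitz on $U$, so preimages of null sets are null. We may therefore discard all orbits on which a cell vanishes at a finite time. Limits of orbits are stationary, by continuity of $\nabla F$.

**Step 1: each direction approaches an eigenspace.** Fix $j\in Z$ with $\gamma_j>0$. Cut the spectrum of $A(\bar g_j)$ between two consecutive eigenvalues. Let $X_t$ and $Y_t$ be the norms of the components of $\omega_j^t$ below and above the cut. For large $t$ there are $\rho_t\in[a,2]$ and $\varepsilon_t\to0$ such that

$$X_{t+1}\ge(\rho_t+\eta\gamma_j)X_t-\varepsilon_t(X_t+Y_t),\qquad Y_{t+1}\le\rho_tY_t+\varepsilon_t(X_t+Y_t).$$

Either $X_t/Y_t\to0$, or $r_t=Y_t/X_t$ is at most some $R>0$ at arbitrarily late times. At each sufficiently late time with $r_t\le R$,

$$r_{t+1}\le\frac{2}{2+\eta\gamma_j}\,r_t+C_R\,\varepsilon_t.$$

In the second case, therefore, $r_t$ eventually stays below $R$ and tends to zero. One side of every cut thus dominates, and hence a single eigenspace dominates.

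The orbit consequently has a *type* $\tau\in\{-1,0,1\}^Z$: the direction of $\omega_j^t$ approaches

$$E_j(\bar\omega)=\ker\big(A(\bar g_j)-\tau_j\gamma_jI\big).$$

If $\gamma_j=0$ this is the whole space, and we set $\tau_j=-1$. We must exclude the types with some $\tau_j\ne-1$.

**Step 2: localization.** Fix $Z$ and such a type $\tau$. Let $\mathcal B$ be the set of limits of orbits with this removed set and type. Take $\omega^\circ\in\mathcal B$, with risk gradient $g^\circ$ and norms $\gamma_j^\circ$, and let $P_j$ be the orthogonal projector onto $E_j(\omega^\circ)$. Define the open set $W_\delta$ by

$$\|\omega_S-\omega_S^\circ\|<\delta,\qquad\|\omega_j\|<\delta,\qquad\|(I-P_j)\omega_j\|<\delta\|P_j\omega_j\|\quad(j\in Z).$$

Let $\Gamma$ be the Borel set of points whose whole forward orbit lies in $W_\delta$. We will show that $\Gamma$ is null for some $\delta=\delta(\omega^\circ)>0$.

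This suffices. The space $E_j$ varies continuously near $\omega^\circ$ if $g_j^\circ\ne0$, and $P_j=I$ otherwise. So an orbit of type $\tau$ whose limit in $\mathcal B$ is close enough to $\omega^\circ$ eventually enters $\Gamma$. Countably many such neighborhoods cover $\mathcal B$, and there are finitely many pairs $(Z,\tau)$.

**Step 3: comparing two orbits.** On $W_\delta$ use the coordinates

$$z=\omega_S,\qquad\zeta_j=\frac{\omega_j}{\|P_j\omega_j\|},\qquad y_j=\log\|\omega_j\|\quad(j\in Z).$$

Let $\Delta$ denote the difference between two points of $\Gamma$, let a prime denote one step, and put $d=\|\Delta z\|+\|\Delta\zeta\|+\|\Delta y\|_\infty$. Constants below do not depend on $\delta$, and $o(1)$ refers to $\delta\to0$.

Since $\omega_j=\exp(y_j)\,\zeta_j/\|\zeta_j\|$, we have $\|\Delta\omega_Z\|\le C\delta d$. Hence $\|\Delta g\|\le C\|\Delta z\|+o(1)d$. Also $|\Delta s_j|\le Cd$, because $s_j$ is Lipschitz in the log-norms.

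*Survivors.* Every group containing a survivor has nonzero energy, so $\nabla_zF$ is $C^1$ near $\omega^\circ$. With the symmetric matrix $H=\nabla_z^2F(\omega^\circ)$,

$$\Delta z'=(I-\eta H)\Delta z+o(1)d.\tag{8}$$

*Directions.* We have $\zeta_j'=\Psi(\zeta_j,s_j,g_j)$, where $\Psi(\zeta,s,g)=M(s,g)\zeta/\|P_jM(s,g)\zeta\|$. By Lemma 3, $\Psi$ is smooth near a fixed compact set containing all the arguments that occur. When $\|P_j\zeta\|=1$,

$$\Psi(\zeta,s,g_j^\circ)=B_j(s)\zeta,\qquad B_j(s)=\frac{M(s,g_j^\circ)}{1-\eta s-\eta\tau_j\gamma_j^\circ}.$$

The difference $\Psi(\zeta,s,g)-\Psi(\zeta,s,g_j^\circ)$ is a smooth matrix applied to $g-g_j^\circ$. Its Lipschitz constant is thus $O(1)$ in $g$ and $o(1)$ in $(\zeta,s)$. Moreover $B_j(s)P_j=P_j$ and $\|(I-P_j)\zeta_j\|<\delta$, so $B_j(s)\zeta_j$ is $O(\delta)$-Lipschitz in $s$. Evaluating $s_j$ at the first of the two points, we obtain

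$$\Delta\zeta_j'=B_j(s_j)\Delta\zeta_j+O(\|\Delta z\|)+o(1)d.\tag{9}$$

*Magnitudes.* With $u_j=\zeta_j/\|\zeta_j\|$, we have $y_j'=y_j+\log\|M(s_j,g_j)u_j\|$. Changing $(u_j,g_j)$ changes this by at most $C(\|\Delta\zeta\|+\|\Delta g\|)$. With $(u_j,g_j)$ frozen, its derivatives in the $n$ log-norms are

$$\delta_{ij}-\eta\chi\,\partial_is_j,\qquad 0<\chi=\frac{\langle u_j,Mu_j\rangle}{\|Mu_j\|^2}\le\frac1{1-\eta s_j-\eta\|g_j\|}.$$

By (6) they sum to one and are nonnegative for $i\ne j$. The entry $i=j$ is nonnegative because $\eta(\sigma_j+\|g_j\|)\le1$. Lemma 3 gives this bound along the whole segment between the two log-norm vectors. The log-norms of the survivors differ by $O(\|\Delta z\|)$, so

$$\|\Delta y'\|_\infty\le\|\Delta y\|_\infty+C\big(\|\Delta z\|+\|\Delta\zeta\|\big)+o(1)d.\tag{10}$$

**Step 4: an invariant cone.** Let $z^+$ be the component of $z$ in the eigenspaces of $I-\eta H$ with eigenvalue of modulus greater than one. Let $\zeta_j^+$ be the component of $\zeta_j$ in the eigenspaces of $A(g_j^\circ)$ with eigenvalue less than $\tau_j\gamma_j^\circ$. Write $z^-$ and $\zeta^-$ for the orthogonal components.

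The space $V^+$ of pairs $(z^+,\zeta^+)$ is nonzero, since some $j$ has $\tau_j\ne-1$ and $\gamma_j^\circ>0$. The matrices in (8) and (9) preserve these splittings. They expand the $+$ components by at least a fixed factor $1+\nu>1$, and have norm at most one on the $-$ components. For $0<\theta<1$ put

$$X=\|\Delta z^+\|+\theta\|\Delta\zeta^+\|,\qquad Y=\|\Delta z^-\|+\theta\|\Delta\zeta^-\|+\theta^2\|\Delta y\|_\infty.$$

With these weights, the error terms in (8)–(10) total at most $(C\theta+o(1)\theta^{-2})(X+Y)$. Choosing first $\theta$ and then $\delta$ small gives

$$X'\ge(1+\nu)X-\tfrac\nu8(X+Y),\qquad Y'\le Y+\tfrac\nu8(X+Y).$$

If $X>Y$, then $X'\ge(1+3\nu/4)X>Y'$, and by iteration $X$ is unbounded. This is impossible in $W_\delta$. Hence $X\le Y$ for every pair of points of $\Gamma$.

In particular, on $\Gamma$ the coordinates $(z^-,\zeta^-,y)$ determine $(z^+,\zeta^+)$. Our coordinates map $W_\delta$ diffeomorphically onto an open subset of the product of $V^+$ with the manifold

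$$\{(z^-,\zeta^-,y):\ \|P_j\zeta_j^-\|=1\text{ for all }j\in Z\}.$$

The set $\Gamma$ meets each $V^+$-fiber at most once, so it is null by Fubini's theorem. ∎

### A.5 Proof of Theorem 2 and Corollary 1

**Theorem.** Take an orbit satisfying Lemma 4, and let $j\in Z$. Alignment gives

$$\frac{\|\omega_j^{t+1}\|}{\|\omega_j^t\|}=1+\eta\gamma_j-\eta s_j^t+o(1).$$

If a group $G\ni j$ meets $S$, then $b_{Gj}\to0$. So $s_j^t=s_j^Z(y^t)+o(1)$, where $y^t$ collects the log-norms in $Z$. By Lemma 3 the ratios above stay away from zero and Lemma 2 applies, with $y^{t+1}-T(y^t)\to0$. This yields $\|\omega_j^t\|^{1/t}\to1-\eta\kappa_j$.

The orbit is bounded, so every $\kappa_j$ is nonnegative. Theorem 1(i) now gives the KKT condition.

**Corollary.** We may assume $\{F\le c\}$ is nonempty. It is compact and contains a global minimizer, where $\nabla F=0$. A step from this set therefore has length less than $2R$ and stays in $U=B(0,3R)$. The descent lemma and the Lipschitz bound give

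$$F(\omega^{t+1})\le F(\omega^t)-\tfrac1{2\eta}\|\omega^{t+1}-\omega^t\|^2,\qquad\|\nabla F(\omega^{t+1})\|\le\tfrac2\eta\|\omega^{t+1}-\omega^t\|.$$

So the orbit remains in $\{F\le c\}$. For a definable $C^1$ function, a bounded sequence satisfying two such inequalities converges (Attouch et al., 2013, Theorem 2.9). Here $F$ is definable because $K$ and $h$ are semialgebraic. Apply Theorem 2. ∎

### A.6 Proof of Proposition 1

Divide the iterates by $\pi_t=\prod_{i<t}(1-\eta_i\lambda)$, which tends to zero, and keep the names $(c,v)$ for the rescaled variables. Put $\tilde\eta_t=\eta_t/(1-\eta_t\lambda)$, so that $\sum\tilde\eta_t^2\le1/81$. As long as $w^{(1)}<1$, the update is

$$c'=c+\tilde\eta\,(v^{(1)}-\varsigma v^{(2)}),\qquad v'=v+\tilde\eta\,c\,(1,-\varsigma),$$

where $|\varsigma|\le1$ and $\varsigma cv^{(2)}=|cv^{(2)}|$.

Start with $c_0^2<1/32$ and $\|v_0-(0,1)\|<1/8$. Suppose that $|c|\le1/4$ and $\|v-(0,1)\|\le1/4$ up to time $t$. At these times $w^{(1)}<1$, $|v^{(1)}|-|v^{(2)}|\le-1/2$ and $|v^{(1)}|+|v^{(2)}|\le3/2$. Hence

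$$c'^2\le c^2-\tilde\eta|c|+\tfrac94\tilde\eta^2.$$

Summing gives

$$c_{t+1}^2+\sum_{i\le t}\tilde\eta_i|c_i|\le\frac1{32}+\frac1{36}<\frac1{16}.$$

Thus $|c_{t+1}|<1/4$ and $\|v_{t+1}-v_0\|\le\sqrt2/16<1/8$, which closes the induction. The rescaled orbit is bounded, so the true orbit tends to $0$. Finally, $\partial L(0)=\{-1\}\times[-1,1]$. ∎

### A.7 Proof of Theorem 3

**Multiplicative form.** Work on the event in the statement, and fix a cell $j$ and a sign. Let $a_t=c_j^t\pm v_j^t$, let $m_t$ be the same combination of the two buffer entries, and put $r_t=s_j^t\pm\hat g_j^t$. Then $|r_t|\le B_1$, and (5) reads

$$m_{t+1}=\beta m_t+r_ta_t,\qquad a_{t+1}=a_t-\eta_tm_{t+1}.$$

With $q_t=m_{t+1}/a_t$ this becomes

$$a_{t+1}=(1-\eta_tq_t)a_t,\qquad q_0=r_0,\qquad q_{t+1}=r_{t+1}+\frac{\beta q_t}{1-\eta_tq_t}.$$

Put $q_*=2B_1/(1-\beta)$. If $a_t\ne0$ and $|q_t|\le q_*$, then $1-\eta_tq_t\ge(1+\beta)/2$. So $a_{t+1}\ne0$ and

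$$|q_{t+1}|\le B_1+\frac{2\beta}{1+\beta}q_*\le B_1+\frac{1+\beta}2q_*=q_*.$$

By induction both properties hold for all $t$.

Let $H_T=\sum_{t<T}\eta_t$. We have $r_{t+1}=q_{t+1}-\beta q_t+O(\eta_t)$. The steps have finite total variation, and $\sum_{t<T}\eta_t^2=o(H_T)$. Therefore

$$\frac1{H_T}\sum_{t<T}\eta_tr_t=\frac{1-\beta}{H_T}\sum_{t<T}\eta_tq_t+o(1)=-(1-\beta)\frac{\log|a_T|}{H_T}+o(1).\tag{11}$$

**Averaging.** Let $\epsilon^t$ be $\hat g^t$ minus its conditional mean, multiplied by $\mathbf 1\{\omega^t\in U\}$. These are bounded martingale differences. Since $\eta_t/H_{t+1}\le1/(t+1)$, the series $\sum_t\eta_t\epsilon^t/H_{t+1}$ converges almost surely. Kronecker's lemma gives $H_T^{-1}\sum_{t<T}\eta_t\epsilon^t\to0$.

Let $(\bar s,\bar g)$ be an accumulation point of the bounded averages $H_T^{-1}\sum_{t<T}\eta_t(s^t,\hat g^t)$. Upper semicontinuity and convexity give $\bar g\in\mathcal D(\bar w)$. Since $a_T$ converges, (11) gives, for both signs,

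$$\bar s_j\pm\bar g_j\ge0,\qquad(\bar s_j\pm\bar g_j)(\bar c_j\pm\bar v_j)^2=0.\tag{12}$$

Write $N=N_{[n]}$. The formula for $s^t$ and Cauchy–Schwarz give $\langle s^t,e^t\rangle=N(e^t)$ and $\langle s^t,x\rangle\le N(x)$ for all $x$. As $e^t\to\bar e$, both relations pass to $(\bar s,\bar e)$.

**The certificate.** For every $w$, the inequalities in (12) yield

$$\langle\bar g,w\rangle+\Omega(w)\ge\sum_j\big(\bar g_jw_j+\bar s_j|w_j|\big)\ge0.$$

At $\bar w$, Lemma 1(a) and the equalities in (12) yield

$$\langle\bar g,\bar w\rangle+\Omega(\bar w)\le\langle\bar g,\bar w\rangle+\langle\bar s,\bar e\rangle=\frac14\sum_j\sum_\pm(\bar s_j\pm\bar g_j)(\bar c_j\pm\bar v_j)^2=0.$$

So $\bar w$ minimizes $\langle\bar g,\cdot\rangle+\Omega$, which means $-\bar g\in\partial\Omega(\bar w)$. ∎
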